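# A Complexity Dichotomy for Dynamic Pricing with a Linear Index of Past Prices

Claude

*Autonomous unpublished manuscript*

We consider a retailer who chooses prices from a ladder over a finite horizon. Demand in each period is an arbitrary function of the current price and of a weighted sum of past prices, log-Lipschitz in that sum. The ladder and the demand functions are the input, while the lag weights are fixed and summable. We show that tractability depends on one number, the *order* $\nu$ of the weights. It counts the reference prices needed to summarize the price history, and it is finite exactly when the weights satisfy a linear recurrence. If $\nu$ is finite, a layered graph yields a fully polynomial-time approximation scheme. If $\nu$ is infinite, then for efficiently computable weights no such scheme exists under the Exponential Time Hypothesis, however fast the weights decay. In that case we also prove, unconditionally, that no approximate linear programming formulation has polynomial size. For rational weights, the Strong Exponential Time Hypothesis places the best running-time exponent between $\nu$ and $\nu+1$. The lower bounds hold for each individual sequence of weights, with a constant horizon and monotone demand. We extend the dichotomy to a fixed number of items.

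*Key words:* Dynamic Pricing, Reference Price Model, Layered Graph, Computational Complexity

## 1. Introduction

A price cut raises sales this week and depresses them in the weeks that follow. Retail demand models often capture the second effect through a weighted sum of past prices. Two choices of weights are common: a few separately estimated lags, and the geometric weights of an exponentially smoothed reference price. This choice affects the statistical fit, and it also decides whether the fitted model can be optimized.

Cohen, Gupta, Kalas and Perakis (2020) cast the pricing problem as a longest path in a layered graph. With $T$ periods, a ladder $\mathcal Q$ and $m$ lags, their algorithm takes time $O(T|\mathcal Q|^{m+1})$. They prove hardness for long memory by writing a traveling salesman instance into the demand function. They also observe that a reference price model remains tractable, despite its unbounded memory, once the reference price is rounded. They ask which assumptions on demand keep the problem polynomial when memory is long.

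One might expect the reference price to be one tractable example among many. Weights that decay faster than geometrically seem even easier to handle. This leads to our question: *is any lag structure tractable, other than those generated by finitely many reference prices?*

For general demand functions, with the ladder as part of the input, we show that the answer is no. The geometric weights $0.99^k$ admit a fully polynomial-time approximation scheme (FPTAS). Under the Exponential Time Hypothesis (ETH), the weights $1/k^2$ and $1/k!$ do not. Neither does a population of exponential smoothers with a continuum of memory parameters.

### 1.1. Contributions

All results concern a fixed summable sequence of weights and the demand model of Section 2.

- *A dichotomy for every sequence of weights.*

For efficiently computable weights and under ETH, an FPTAS exists if and only if the order $\nu$ is finite (Theorem 1).

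- *An unconditional dichotomy for linear programs.*

Approximate formulations of polynomial size, with a feasible region that does not depend on demand, exist if and only if $\nu$ is finite (Theorem 2). These include the flow formulation of any such layered graph.

- *The running-time exponent, up to an additive one.*

For rational weights of finite order, a $(1-\epsilon)$-optimal plan can be found in time of order $(|\mathcal Q|+1/\epsilon)^{\nu+1}$. Under the Strong Exponential Time Hypothesis (SETH), no exponent below $\nu$ is possible (Theorem 3). Under ETH, exact optimization is polynomial if and only if finitely many weights are non-zero (Proposition 3).

- *Multiple items.*

The dichotomies and the SETH bound extend to a fixed number of items whose demands may depend on all current prices and several indices (Theorem 4).

The algorithm is a direct extension of the discrete reference price model, and our main work lies in the lower bounds. A reduction cannot design the weights, since they are given. It must work through a single number per period, in which all past prices are mixed. We show that if later prices follow this number with suitable coefficients, the number can be made to display any prescribed linear combinations of the first $\nu$ prices, one after another.

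### 1.2. Literature Review

Pricing with an exponentially smoothed reference price is studied by Kopalle et al. (1996), Fibich et al. (2003) and Popescu and Wu (2007). Chen et al. (2017) give exact algorithms for a piecewise linear version under additional conditions. Cohen et al. (2017, 2021) develop approximations for promotion planning with lagged prices. Cohen-Hillel et al. (2023), Agrawal and Tang (2024) and Baek et al. (2025) treat other forms of memory that are not time-invariant linear indices. The closest work is Cohen et al. (2020). We are not aware of an earlier hardness result that applies to every individual sequence of weights.

Weights of finite order are the rational distributed lags of Jorgenson (1966). Their state-space description is classical (Kailath 1980). Chow and Tsitsiklis (1989) prove query lower bounds for dynamic programming with continuous states, in the worst case over the dynamics. Lokshtanov et al. (2018) use SETH to prove that certain dynamic programs on graphs are optimal, and we borrow their device of grouping variables into blocks.

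Our steering lemma belongs to the theory of rank-one bilinear control systems. In finite dimension it is a dual form of the controllability results of Goka et al. (1973) and Evans and Murthy (1977), where the greatest common divisor condition already appears. We give a full proof because we also need infinite dimension, injective steps, every sufficiently large duration, and coefficients in the field generated by the weights. Our bound for linear programs uses the methods of Yannakakis (1991), Razborov (1992) and Braun et al. (2015).

**Structure of the paper.** Section 2 presents the model and Section 3 the algorithm. Section 4 proves the steering lemma, which Section 5 uses for the lower bounds. Section 6 treats multiple items, and Section 7 concludes.

## 2. Model and Assumptions

Fix a non-zero real sequence $\beta=(\beta_1,\beta_2,\dots)$ with $\sum_k|\beta_k|<\infty$, called the *kernel*. Fix an integer $S\ge 1+\sum_k|\beta_k|$.

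An instance consists of a horizon $T$, a finite ladder $\mathcal Q$ of positive rational prices, the price $p_0$ charged before the season, unit costs $c_t\le\min\mathcal Q$, and positive demand functions $d_t(p,r)$. We choose units so that $|p-p_0|\le1$ on $\mathcal Q$. A *plan* is a vector $\mathbf p\in\mathcal Q^T$. Its price deviations, index and profit are

$$x_t=p_t-p_0,\qquad r_t=\sum_{k=1}^{t-1}\beta_kx_{t-k},\qquad \Pi(\mathbf p)=\sum_{t=1}^T(p_t-c_t)\,d_t(p_t,r_t). \tag{1}$$

We denote the maximum profit by $\Pi^*$.

### 2.1. The Order of a Kernel

Let $e$ be the greatest common divisor of the lags $k$ with $\beta_k\ne0$. Periods in different residue classes modulo $e$ do not interact. An instance therefore splits into $e$ instances for the *reduced kernel* $(\beta_e,\beta_{2e},\dots)$. Conversely, an instance for the reduced kernel becomes one for $\beta$ when we insert periods of constant profit. All our results transfer between the two kernels, so **we assume $e=1$ from now on**.

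The *order* $\nu\in\{1,2,\dots,\infty\}$ is the rank of the Hankel matrix $(\beta_{i+j-1})_{i,j\ge1}$ of the reduced kernel. By Kronecker's theorem, $\nu$ is finite exactly when $\beta$ satisfies a linear recurrence with constant coefficients. For example:

1. The reference price model $\beta_k=(1-\theta)\theta^{k-1}$ has order 1.
2. A kernel whose last non-zero lag is $m$ has order $m$.
3. For a mixture $\beta_k=\int(1-\theta)\theta^{k-1}\,d\pi(\theta)$ over $\theta\in(0,1)$, the order is the number of points in the support of $\pi$.
4. The kernels $1/k^2$ and $1/k!$ have infinite order, because their generating functions are not rational.

### 2.2. Assumptions

Our only assumption on the shape of demand is that, for a given number $G$,

$$|\log d_t(p,r)-\log d_t(p,r')|\le G|r-r'|. \tag{2}$$

This covers log-linear demand, and any Lipschitz demand that is bounded away from zero. An instance is *regular* if $G=1$, costs are zero, and demand is decreasing in $p$ and non-decreasing in $r$. All our single-item lower bounds use regular instances.

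Demand functions are given by evaluation procedures. Running times count calls to these procedures at unit cost and suppress factors polynomial in bit lengths. In statements about algorithms, the kernel is *efficiently computable*: for each fixed $k$, the first $j$ digits of $\beta_k$ can be found in time polynomial in $j$. Rational weights always qualify.

An algorithm has *exponent* $\gamma$ if it returns a plan with profit at least $(1-\epsilon)\Pi^*$ in time

$$f(T,G)\,(|\mathcal Q|+1/\epsilon)^\gamma$$

for some function $f$. It is an FPTAS if $f$ is a polynomial.

We use the two hypotheses of Impagliazzo and Paturi (2001). ETH states that for some $\delta>0$, 3-SAT on $V$ variables cannot be solved in time $O(2^{\delta V})$. SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\delta)V})$.

## 3. Graphical Representation

### 3.1. Constructing the graph

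Let $\mathbb F\subseteq\mathbb R$ be the field generated by the weights. Let $X$ be the $\mathbb F$-span of the tails $(\beta_j,\beta_{j+1},\dots)$, $j\ge1$, so that $\dim X=\nu$. Let $A:X\to X$ delete the first entry of a sequence, let $B=\beta\in X$, and let $C$ be the linear form that returns the first entry. Then $\beta_k=CA^{k-1}B$, and the index in (1) satisfies

$$z_1=0,\qquad z_{t+1}=Az_t+Bx_t,\qquad r_t=Cz_t. \tag{3}$$

The $i$-th entry of $z_t$ is the index that would prevail $i-1$ periods later if the price returned to $p_0$. We use two properties.

**(P1)** The vectors $B,AB,A^2B,\dots$ span $X$, and the first $D$ of them are independent for every finite $D\le\nu$.

**(P2)** If $CA^jz=0$ for all $j\ge0$, then $z=0$.

For the independence in (P1), note that once $A^jB$ depends on its predecessors, they span an $A$-invariant space, which must be $X$.

Suppose that $\nu$ is finite. By the Cayley–Hamilton theorem, the first $\nu$ entries determine an element of $X$. We use them as coordinates and call them the $\nu$ *reference prices*. Given a rational mesh $\delta$, define

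$$\hat z_1=0,\qquad \hat z_{t+1}=\operatorname{round}[A\hat z_t+Bx_t]\in\delta\mathbb Z^\nu,$$

where the rounding error is at most $\delta$ in each coordinate. The nodes of layer $t$ are the possible values of $\hat z_t$. Each price $p$ gives an arc to the next layer, with weight $(p-c_t)d_t(p,C\hat z_t)$.

### 3.2. Complexity Results

**Proposition 1.** *If $\nu$ is finite, a $(1-\epsilon)$-optimal plan can be found in time $O\big(T|\mathcal Q|(1+G/\epsilon)^\nu\big)$, where the constant depends only on $\beta$.*

*Proof.* Since $\beta_k\to0$, we have $A^j\to0$. Hence $A$ has spectral radius below one, and $\Gamma=\sum_{j\ge0}\|A^j\|_\infty$ is finite. Every plan satisfies $\|z_t\|_\infty\le S$ and $\|\hat z_t-z_t\|_\infty\le\Gamma\delta$.

Take $\delta$ within a factor two below $\min\{1,\epsilon/(2G\Gamma)\}$. Each layer then has $O((1+G/\epsilon)^\nu)$ nodes. Margins are non-negative, so by (2) the weight of each path is within a factor $\exp(\epsilon/2)$ of the profit of its plan. A longest path therefore earns at least $\exp(-\epsilon)\Pi^*\ge(1-\epsilon)\Pi^*$. □

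For $\nu=1$, this is essentially the discrete reference price algorithm of Cohen et al. (2020). Their business rules can be imposed by adding counters to the nodes, using the unreduced kernel if a rule links different residue classes.

A large state space does not by itself imply hardness. With linear demand and non-negative weights, for instance, profit is supermodular and can be maximized in polynomial time at any order. To prove a lower bound, we must show that a plan can be forced to use the information stored in the state.

## 4. Recalling Past Prices

Suppose that the price follows the index according to $x_t=gr_t$. We call $g$ a *gain*. The state then evolves by $A_g=A+gBC$, and we call $g$ *safe* if $A_g$ is injective. This section does not use summability.

**Lemma 1 (Steering).** *Let $W\subseteq X$ be a finite-dimensional subspace, and let $\ell$ be a non-zero linear form on $W$. For every sufficiently large $L$, there are safe gains $g_0,\dots,g_{L-1}\in\mathbb F$ such that*

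$$CA_{g_{L-1}}\cdots A_{g_0}z=\ell z\qquad\text{for all }z\in W.$$

*Proof.* **Step 1. Normalization.** If $\nu=\infty$, the vectors $A^jB$ form a basis of $X$, and $A_g$ raises by one the highest power present in a non-zero vector. Every gain is therefore safe. In this case we set $\beta_0=0$.

If $\nu<\infty$, we may assume that $A$ is invertible. Indeed, if it is singular, then $B\notin AX$, because $X=\mathbb FB+AX$. Thus $A_1z=0$ forces $Cz=0$ and $Az=0$, so $z=0$. We replace $A$ by $A_1$ and shift all gains by one. This preserves (P1) and (P2). It changes the generating function $b(s)=\sum_k\beta_ks^k$ into $b(s)/(1-b(s))$, which is a series in $s^e$ only if $b(s)$ is. So it also preserves $e=1$.

Still assuming $\nu<\infty$, define $\beta_j=CA^{j-1}B$ for all integers $j$. Extend $\ell$ so that $W=X$. The vectors $A^{-1}B,\dots,A^{-\nu}B$ form a basis. By starting with at most $\nu-1$ zero gains, we may therefore assume

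$$\ell A^{-1}B\ne0. \tag{4}$$

Finally, $\det A_g=(1+g\beta_0)\det A$. In both cases, $g$ is safe if and only if $1+g\beta_0\ne0$.

**Step 2. A linear change of variables.** Let $I\subseteq\{0,\dots,L-1\}$ be a set chosen below. Let $\mathcal M$ be the affine space of vectors $\mu\in\mathbb F^{\{0,\dots,L\}}$ that vanish outside $I\cup\{L\}$ and satisfy

$$\mu_L=1,\qquad \sum_{j=0}^L\mu_jCA^j=\ell\ \text{ on }W. \tag{5}$$

For $t<L$, put $s_t=\sum_{j>t}\mu_j\beta_{j-t}$. Suppose that some $\mu\in\mathcal M$ satisfies

$$s_t\ne0\quad\text{and}\quad s_t+\beta_0\mu_t\ne0\qquad\text{for all }t\in I. \tag{6}$$

Set $g_t=\mu_t/s_t$ for $t\in I$, and $g_t=0$ otherwise. These gains are safe. The forms $\lambda_t=\sum_{j\ge t}\mu_jCA^{j-t}$ satisfy $\lambda_L=C$ and $\lambda_{t+1}B=s_t$. Hence

$$\lambda_{t+1}A_{g_t}=\lambda_{t+1}A+\mu_tC=\lambda_t .$$

It follows that $CA_{g_{L-1}}\cdots A_{g_0}=\lambda_0$, which equals $\ell$ on $W$.

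The field $\mathbb F$ is infinite. It is thus enough to show that $\mathcal M$ is non-empty and that none of the affine functions in (6) vanishes identically on it.

**Step 3. The choice of $I$.** Let $\Sigma_+$ be the set of finite sums, including the empty sum, of integers $k\ge1$ with $\beta_k\ne0$. Since $e=1$, it contains all large integers. If $\nu=\infty$, let $\Sigma_-$ be the set of all non-negative integers. If $\nu<\infty$, define $\Sigma_-$ like $\Sigma_+$, using the integers $k\ge1$ with $\beta_{-k}\ne0$.

The set $\Sigma_-$ also contains all large integers. Otherwise, some $e'\ge2$ divides every $k\ge1$ with $\beta_{-k}\ne0$. For $j$ not divisible by $e'$, the sequence $i\mapsto\beta_{j+e'i}$ then vanishes for all sufficiently negative $i$. It satisfies the recurrence given by the characteristic polynomial of $A^{e'}$, so it vanishes identically. This contradicts $e=1$.

Choose $u\ge1$ such that both sets contain every integer from $u$ on, and let

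$$I=\{0\le t<L:\ t\in\Sigma_-,\ L-t\in\Sigma_+\}.$$

Then $I$ contains $u,\dots,L-u$. By (P2) and the injectivity of $A$, there is a $U\ge u$, independent of $L$, such that $CA^u,\dots,CA^U$ span the dual of $W$. For large $L$, the space $\mathcal M$ is therefore non-empty, and the coordinates $\mu_j$ with $j\in I$ and $j>U$ can be prescribed freely.

**Step 4. Periods $t\in I$ with $t>U$.** Both functions in (6) involve only these free coordinates and $\mu_L=1$. The number $L-t$ is a non-empty sum of lags with non-zero weights. If $k$ is one of them, then $t+k\in I\cup\{L\}$, and $\mu_{t+k}$ has coefficient $\beta_k\ne0$ in both functions. Neither vanishes identically.

**Step 5. Periods $t\le U$, when $\nu=\infty$.** Suppose that $s_t$ vanishes on $\mathcal M$. Its linear part then vanishes on all solutions of the homogeneous version of (5). By linear duality, some $z\in W$ satisfies, for every $j\in I$,

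$$CA^jz=\begin{cases}\beta_{j-t},&j>t,\\0,&j\le t.\end{cases} \tag{7}$$

No $z$ satisfies (7) for all $j\ge0$. By (P2) this would give $A^{t+1}z=B$, which is impossible because the vectors $A^jB$ form a basis. Since $W$ is finite-dimensional, finitely many of the equations (7) are already inconsistent. For large $L$, the set $I\supseteq\{0,\dots,L-u\}$ contains all their indices, a contradiction. There are only $U+1$ values of $t$ to consider.

**Step 6. Periods $t\in I$ with $t\le U$, when $\nu<\infty$.** Applying (5) to $A^{-t-1}B$ gives

$$s_t+\beta_0\mu_t=\ell A^{-t-1}B-\sum_{j<t}\mu_j\beta_{j-t}.$$

On $\mathcal M$, both functions in (6) can thus be written using only coordinates $\mu_j$ with $j\le U$. Those with $j\in I$ can be prescribed freely, because for large $L$ the periods $U+1,\dots,U+\nu$ lie in $I$ and their forms $CA^j$ span the dual of $X$.

If $t=0$, the constant term is non-zero by (4). If $t>0$, remove one summand $k$ from a representation of $t\in\Sigma_-$. Then $t-k\in I$ for large $L$, and $\mu_{t-k}$ has coefficient $-\beta_{-k}\ne0$. Again neither function vanishes identically. □

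Safe gains lose no information, so the lemma can be applied repeatedly. Every large duration works, so several copies of the system can be steered in step.

**Lemma 2.** *Let $D\le\nu$ be finite. For $\kappa=1,\dots,K$ and $i=1,\dots,R$, let $\ell_{\kappa,i}$ be a non-zero linear form on $\mathbb F^D$. There are periods $D<\tau_1<\dots<\tau_R=T$ and gains $g_{\kappa,t}\in\mathbb F$ with the following property. For each $\kappa$ and each $a\in\mathbb F^D$, the trajectory*

$$x_t=a_t\quad(t\le D),\qquad x_t=g_{\kappa,t}\,r_t\quad(D<t\le T) \tag{8}$$

*satisfies $r_{\tau_i}=\ell_{\kappa,i}(a)$ for all $i$.*

*Proof.* By (P1), the state $z_{D+1}$ is an injective linear function of $a$. Regard $\ell_{\kappa,1}$ as a form on its image, and apply Lemma 1 with an $L$ that works for all $\kappa$. At period $\tau_1=D+1+L$, the index has the required value, and the state is still an injective linear function of $a$. Repeat for $i=2,\dots,R$. The gains in period $T$ are arbitrary. □

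## 5. Hardness Results

### 5.1. From penalties to demand functions

We enforce (8) with penalties. The next lemma converts penalties into a regular instance.

**Lemma 3.** *Let $P_1,\dots,P_T:[-1,1]\times[-S,S]\to[0,1]$ be 1-Lipschitz in each argument. For $p_0=2$ and any ladder in $[1,3]$, there is a regular instance in which every plan has profit*

$$20ST-\sum_{t=1}^TP_t(x_t,r_t).$$

*Proof.* Put $\omega_t=\sum_{k=1}^{T-t}\beta_k$, so that $\sum_tr_t=\sum_t\omega_tx_t$ for every plan. With $x=p-2$, and with $r$ truncated to $[-S,S]$, define

$$d_t(p,r)=\frac{20S+r-\omega_tx-P_t(x,r)}{p}.$$

The profit formula follows. The numerator is at least $17S$, and its slope in $r$ lies in $[0,2]$. This gives monotonicity in $r$ and (2) with $G=1$. Its slope in $p$ is at most $2S$ in absolute value. Since $p\cdot2S<17S$, demand is decreasing in $p$. □

We call $\sum_tP_t$ the *loss*. A $(1-\epsilon)$-optimal plan minimizes the loss up to $20ST\epsilon$. We write $\mathcal Q_N$ for the ladder $\{1,1+1/N,\dots,3\}$.

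### 5.2. The dichotomy

Fix a finite $D$ with $3\le D\le\nu$. Split $V=Dh$ Boolean variables into $D$ blocks of $h$ variables. We call $\psi:\{0,1\}^V\to\mathbb R$ *local* if $\psi=\sum_J\psi_J$, where $J$ ranges over the triples of blocks, $0\le\psi_J\le1$, and $\psi_J$ depends only on the blocks in $J$. In this subsection and the next, constants may depend on $\beta$ and $D$, but not on $h$.

**Proposition 2.** *There are a constant horizon $T$, numbers $N=\Theta(2^{18h})$ and $\eta=\Theta(N^{-1/2})$, and plans $\mathbf p(\alpha)\in\mathcal Q_N^T$ for $\alpha\in\{0,1\}^V$, with the following property. For every local $\psi$, there is a regular instance in which*

*(a) the plan $\mathbf p(\alpha)$ has loss $\eta\psi(\alpha)+O(1/N)$, and*

*(b) every plan has loss at least $\eta\min\psi$.*

*Proof.* We first encode blocks so that the sum of three codes determines its terms. Put $M=2^h$, $\Lambda=3(DM)^3$, $N_0=\Lambda^3$ and $N=N_0^2$. If block $i$ has binary value $y$, let $u=(i-1)M+y$, and assign it the code

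$$(u+\Lambda u^2+\Lambda^2u^3)/N_0 .$$

The sum of three codes is a multiple of $1/N_0$ in $[0,1)$. Its digits in base $\Lambda$ are the first three power sums of the three numbers $u$. By Newton's identities, they determine the three block values.

Apply Lemma 2 with $K=1$ and the $R=\binom D3$ forms $\sum_{i\in J}a_i$. Write $\tau_J$ for the period that displays triple $J$. For an assignment $\alpha$, let $(x_t(\alpha),r_t(\alpha))$ be the trajectory (8) in which $a_i$ is $\rho$ times the code of block $i$. The rational constant $\rho\in(0,1]$ is chosen so that always $|x_t(\alpha)|\le1$. The value $r_{\tau_J}(\alpha)$ depends only on the blocks in $J$, and different values of these blocks give numbers at least $\rho/N_0$ apart. Hence the 1-Lipschitz function

$$\chi_J(r)=\min_\alpha\Big\{|r-r_{\tau_J}(\alpha)|+\frac{\rho}{N_0}\psi_J(\alpha)\Big\}$$

satisfies $\chi_J(r_{\tau_J}(\alpha))=\rho\psi_J(\alpha)/N_0$.

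For $t\le D$, let $E_t(x,r)$ be the distance from $x$ to the nearest scaled code of block $t$. For $t>D$, let $E_t(x,r)=|x-g_tr|$. Given any plan, let $\alpha$ consist of the nearest codes in the first $D$ periods. Then $|x_t-x_t(\alpha)|=E_t$ for $t\le D$, and

$$|x_t-x_t(\alpha)|\le E_t+|g_t|\,|r_t-r_t(\alpha)|\qquad\text{for }t>D.$$

By induction over the constant horizon, there is a constant $\Gamma$ such that

$$|r_t-r_t(\alpha)|\le\Gamma\sum_{s=1}^TE_s(x_s,r_s)\qquad\text{for all }t. \tag{9}$$

Define $P_t=\rho'\big(R\Gamma E_t+\sum_{J:\tau_J=t}\chi_J\big)$, where the constant $\rho'>0$ is small enough for Lemma 3. Put $\eta=\rho\rho'/N_0$. By (9), the loss of the plan is at least $\rho'\sum_J\chi_J(r_{\tau_J}(\alpha))=\eta\psi(\alpha)$, which proves (b).

The trajectory of $\alpha$ has loss exactly $\eta\psi(\alpha)$. Let $\mathbf p(\alpha)$ be its rounding to the ladder. Rounding moves each $x_t$ and $r_t$ by $O(1/N)$, which proves (a). □

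**Theorem 1.** *Assume ETH, and let $\beta$ be summable and efficiently computable. The pricing problem has an FPTAS if and only if $\beta$ has finite order. If the order is infinite, no algorithm has a finite exponent, even on regular instances.*

*Proof.* Proposition 1 gives the FPTAS. Suppose that $\nu=\infty$ and that some algorithm has exponent $\gamma$. Fix any $D\ge3$.

Given a 3-CNF formula, let $\psi_J$ indicate that a clause with all its variables in $J$ is violated. Run the algorithm on the instance of Proposition 2 with $\epsilon=1/N$. If the formula is satisfiable, the returned plan has loss $O(1/N)$. Otherwise its loss is at least $\eta=\Theta(N^{-1/2})$. For large $h$, this decides satisfiability.

The gains and the numbers $\omega_t$ are fixed rational functions of finitely many weights. We can replace them by rational approximations of accuracy $O(1/N)$, which changes every profit by $O(1/N)$ and preserves regularity. One demand evaluation takes time $2^{3h}\operatorname{poly}(V)$. The total time is therefore $2^{(18\gamma+3)V/D}\operatorname{poly}(V)$. Since $D$ is arbitrary, ETH fails. □

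### 5.3. Linear programming formulations

A longest path problem is a linear program over a flow polytope. We now bound the size of every program of this general kind, with no complexity assumption.

Fix $\beta$, $T$, $\mathcal Q$ and $p_0$. An *$\epsilon$-accurate formulation* is a polyhedron $\mathcal P$ together with a point $u(\mathbf p)\in\mathcal P$ for each plan. We require that every instance with $G=1$ has an affine objective $\varphi$ such that

$$|\varphi(u(\mathbf p))-\Pi(\mathbf p)|\le\epsilon\Pi^*\ \text{ for all plans},\qquad \max_{\mathcal P}\varphi\le(1+\epsilon)\Pi^*.$$

The *size* of the formulation is its number of inequalities.

We use the corruption lemma of Razborov (1992), in the form given by Braun et al. (2015). Consider pairs of $l$-element subsets of a set with $4l-1$ elements. Let $\mathbb E_0$ average over the disjoint pairs, and let $\mathbb E_1$ average over the pairs with exactly one common element. There is an absolute constant $\sigma>0$ such that every non-negative rank-one matrix $Y$ satisfies

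$$\sigma\,\mathbb E_0Y-\mathbb E_1Y\le2^{-\Omega(l)}\max Y, \tag{10}$$

where the maximum is over these two kinds of pairs.

**Theorem 2.** *Let $\beta$ be any summable kernel. If $\nu$ is finite, there are $\epsilon$-accurate formulations of size $O(T|\mathcal Q|\epsilon^{-\nu})$. If $\nu$ is infinite, then for every $\gamma$ there is a horizon $T$ such that, for infinitely many $N$, every $(1/N)$-accurate formulation for $\mathcal Q_N$ has size greater than $N^\gamma$.*

*Proof.* For finite $\nu$, take the flow polytope of the graph in Proposition 1.

For infinite $\nu$, fix $D\ge3$. For non-zero $\xi\in\{0,1\}^V$, define

$$\psi^\xi(\alpha)=\tfrac12\tbinom D3+V^{-3}(1-\xi\cdot\alpha)^2 .$$

This function is local for $V\ge4$. Indeed, each monomial involves at most two blocks, and the absolute values of the monomials of the square sum to at most $(1+V)^2\le V^3/2$. Its minimum is $\frac12\binom D3$.

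Let $\varphi_\xi$ be the objective for the instance that Proposition 2 assigns to $\psi^\xi$, and put

$$Z(\xi,\alpha)=\frac{V^3}{\eta}\Big(\max_{\mathcal P}\varphi_\xi-\varphi_\xi\big(u(\mathbf p(\alpha))\big)\Big).$$

All errors inside the parentheses are $O(1/N)$, and $V^3/(\eta N)\to0$. Hence $Z(\xi,\alpha)=(1-\xi\cdot\alpha)^2+o(1)$ uniformly.

Suppose that $\mathcal P$ has $s$ inequalities. By linear programming duality, $\max_{\mathcal P}\varphi_\xi-\varphi_\xi(u)$ is a non-negative combination of their slacks at $u$, with coefficients that depend only on $\xi$. Thus $Z$ is a sum of $s$ non-negative matrices of rank at most one.

Restrict to $4l-1\ge V-3$ of the variables. Then $\mathbb E_0Z=1+o(1)$ and $\mathbb E_1Z=o(1)$, and $Z\le2$ on the relevant pairs. Summing (10) over the $s$ matrices gives $s\ge2^{\Omega(V)}$, with an absolute constant in the exponent. Since $N=\Theta(2^{18V/D})$ and $D$ is arbitrary, the theorem follows. □

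### 5.4. The running-time exponent

The encoding in Proposition 2 loses a constant factor in the exponent. For rational weights we avoid this loss by running several copies of the system in different digits of the same price.

**Theorem 3.** *Let $\beta$ be summable, with rational weights and finite order $\nu$. There is an FPTAS with exponent $\nu+1$. Under SETH, no algorithm has exponent $\gamma<\nu$, even on regular instances.*

*Proof.* The upper bound is Proposition 1. For the lower bound, fix $k$ and a small $\zeta>0$. Constants below may depend on $\beta$, $k$ and $\zeta$.

**Arranging the variables.** We use the sparsification lemma of Impagliazzo et al. (2001). It reduces a $k$-CNF formula on $V$ variables, in time $2^{\zeta V}\operatorname{poly}(V)$, to at most $2^{\zeta V}$ formulas on at most $V$ variables, in which each variable occurs a bounded number of times. This form follows from the form with $O(V)$ clauses by branching on the most frequent variables.

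Consider one of these formulas. Greedily color its variables with a constant number $\Delta$ of colors, so that variables sharing a clause have different colors. Put

$$K_0=\lceil\Delta/\zeta\rceil,\qquad K=K_0+\Delta,\qquad h=\lceil V/(\nu K_0)\rceil,\qquad M=2^h.$$

Cut the color classes into pieces of at most $\nu h$ variables. There are at most $K$ pieces, and we pad them to exactly $K$ *channels*. Split channel $\kappa$ into $\nu$ blocks, represented by integers $a_{\kappa,1},\dots,a_{\kappa,\nu}\in\{0,\dots,M-1\}$. A clause has at most one variable in each channel, and

$$Kh\le(1+\zeta)V/\nu+K. \tag{11}$$

**Displaying the blocks.** Apply Lemma 2 with $D=\nu$ and $R=\nu^K$. For every way of selecting one block from each channel, we obtain a *check period* in which each channel's index equals its selected block. Every clause is fully displayed in some check period.

**Packing the channels.** The trajectories $x_{\kappa,t}$ and $r_{\kappa,t}$ are fixed rational linear forms in the blocks. Choose positive integers $q$ and $\Gamma$ such that $qx_{\kappa,t}$ and $qr_{\kappa,t}$ are always integers in $[-\Gamma M,\Gamma M]$. Put $\Lambda=2\Gamma M+1$ and $N=\Lambda^K$. For a vector $u$ of $K$ integers in this range, define

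$$\langle u\rangle=\frac1N\sum_{\kappa=1}^K\Lambda^{\kappa-1}u_\kappa .$$

Distinct vectors give distinct multiples of $1/N$ in $(-1/2,1/2)$. Let $\mathcal R_t$ be the set of pairs $(\langle u\rangle,\langle w\rangle)$ that satisfy the following conditions.

(i) If $t\le\nu$, then $u_\kappa/q\in\{0,\dots,M-1\}$ for all $\kappa$.

(ii) If $t>\nu$, then $u_\kappa=g_{\kappa,t}w_\kappa$ for all $\kappa$.

(iii) If $t$ is a check period, the numbers $w_\kappa/q$ are valid block values and satisfy all clauses displayed in that period.

Let $P_t$ be the distance to $\mathcal R_t$ in the maximum norm, capped at $1/(2N)$. It can be evaluated in time $\operatorname{poly}(V)$ by testing the nearest point of $N^{-1}\mathbb Z^2$. Apply Lemma 3 with the ladder $\mathcal Q_N$.

**Correctness.** A satisfying assignment gives the plan $x_t=\langle qx_{\cdot,t}\rangle$. By linearity $r_t=\langle qr_{\cdot,t}\rangle$, so its loss is zero.

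Conversely, take a plan with loss below $1/(2N)$. We show by induction that it packs $K$ trajectories of the form (8). If this holds before period $t$, then $r_t=\langle qr_{\cdot,t}\rangle$, so $(x_t,r_t)\in N^{-1}\mathbb Z^2$. A point of this lattice outside $\mathcal R_t$ has penalty $1/(2N)$. Hence $(x_t,r_t)\in\mathcal R_t$. Uniqueness of digits and (i) or (ii) extend the trajectories to period $t$. By (iii), the blocks chosen in the first $\nu$ periods satisfy every clause.

An algorithm with exponent $\gamma$, run with $\epsilon=1/(41STN)$, therefore decides satisfiability. The horizon is constant, and (11) gives $N=O(2^{(1+\zeta)V/\nu})$. The total time is

$$2^{(\zeta+(1+\zeta)\gamma/\nu)V}\operatorname{poly}(V).$$

If $\gamma<\nu$, we can choose $\zeta$ independently of $k$ so that the coefficient of $V$ is below one. This contradicts SETH. □

In particular, take any rational kernel with $e=1$ and last non-zero lag $m$. Under SETH, the $O(T|\mathcal Q|^{m+1})$ algorithm of Cohen et al. (2020) cannot be improved to $|\mathcal Q|^{m-\delta}$ for any $\delta>0$, even if demand sees the past only through that kernel's index.

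### 5.5. Exact optimization

**Proposition 3.** *Assume ETH, and let $\beta$ be summable with rational weights. An optimal plan can be found in polynomial time if and only if finitely many weights are non-zero.*

*Proof.* Finite memory is handled by Cohen et al. (2020). For the converse, we use the fact that under ETH, Subset Sum on $V$ items of $\operatorname{poly}(V)$ bits takes time $2^{\Omega(V)}$. This follows from sparsification and the textbook reduction from 3-SAT.

Choose lags $k_1<\dots<k_D$ with non-zero weights, put $T=k_D+1$, and split the items into $D$ groups of nearly equal size. In period $T-k_i$, allow the deviations $\rho y/\beta_{k_i}$, where $y$ is a subset sum of group $i$. Here $\rho>0$ scales all these values into $[-1,1]$. In the other periods before $T$, allow only zero.

For $t<T$, let $P_t$ be the distance from $x_t$ to the allowed set. Let $P_T$ be the distance from $r_T$ to $\rho$ times the target. Cap all penalties at one. Zero loss is attainable exactly when the Subset Sum instance is solvable. The ladder needs only $O(2^{V/D})$ prices, and $D$ is arbitrary. □

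Table 1 summarizes the classification.

| Kernel | Exact, polynomial time | FPTAS | Polynomial-size formulation |
|---|---|---|---|
| Finitely many lags | Yes | Yes | Yes |
| Infinitely many lags, finite order | No (ETH) | Yes | Yes |
| Infinite order | No (ETH) | No (ETH) | No |

**Table 1.** The first column of results assumes rational weights, and the second assumes efficiently computable weights.

## 6. Multiple Items

Fix a number $n$ of items, each with its own ladder of at most $|\mathcal Q|$ prices. Now $x_t\in[-1,1]^n$, the weights $\beta_k$ are $n'\times n$ matrices with summable entries, and $r_t$ is a vector of $n'$ indices. Each item's demand may depend on all current prices and all indices, subject to (2) in the maximum norm.

We again divide the lags by their greatest common divisor, and define $\nu$ as the rank of the block Hankel matrix. Consider the three models of Cohen et al. (2020), with linear updates. Remembering $m$ prices per item gives $\nu=nm$. Smoothing each item's own price gives $\nu=n$. A virtual reference price that smooths a weighted average of prices gives $\nu=1$.

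**Theorem 4.** *Consider the multi-item model, with efficiently computable weights in the statements about algorithms.*

*(a) If $\nu$ is finite, a $(1-\epsilon)$-optimal plan can be found in time $O(T|\mathcal Q|^n(1+G/\epsilon)^\nu)$, and the graph gives a formulation of polynomial size.*

*(b) If $\nu$ is infinite, there is no formulation of polynomial size and, under ETH, no FPTAS.*

*(c) If $\nu$ is finite and the weights are rational, then under SETH no algorithm has exponent below $\nu$.*

*Proof.* For (a), let $X$ be the span of the tails of the columns of $\beta$. Then (3) holds with $B:\mathbb F^n\to X$ and $C:X\to\mathbb F^{n'}$. The proof of Proposition 1 applies with $|\mathcal Q|^n$ arcs per node.

For (b), the block Hankel rank is at most the sum of the Hankel ranks of the entries. Some entry, say $(j,i)$, therefore has infinite order. Fix the prices of all items other than $i$ at their initial values, and give these items constant profits. Let the demand for item $i$ depend on index $j$, and apply Theorems 1 and 2.

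For (c), the triple $(A,B,C)$ is controllable and observable. We use two classical facts. First, for such a triple there is a matrix $H$ that makes $A+BHC$ cyclic (Brasch and Pearson 1970). Second, a controllable system with a cyclic state matrix is controllable through a single combination of its inputs, and dually for observability (Kailath 1980). Thus there are $H$ and vectors $v,v'$ for which the scalar kernel

$$\tilde\beta_k=v'^{\top}C(A+BHC)^{k-1}Bv$$

has Hankel rank $\nu$. This says that a certain polynomial in $(H,v,v')$, the $\nu\times\nu$ Hankel determinant, is non-zero.

Choose finitely many lags with $\beta_k\ne0$ and greatest common divisor one. For each, $\tilde\beta_k$ is also a non-zero polynomial, as one sees by setting $H=0$. Some rational $(H,v,v')$ makes all these polynomials non-zero, so Lemma 2 applies to $\tilde\beta$.

Under the rule $x_t=Hr_t+vy_t$, the number $v'^\top r_t$ is the index of the scalar sequence $y$ for the kernel $\tilde\beta$. In the proof of Theorem 3, let each channel follow this rule, with $y_t=a_t$ for $t\le\nu$ and $y_t=g_t\,v'^\top r_t$ afterwards. Perform the checks on $v'^\top r_t$.

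All coordinates of $x_t$ and $r_t$ are fixed rational linear forms in the blocks. We pack them coordinate by coordinate, and define $\mathcal R_t\subseteq N^{-1}\mathbb Z^{n+n'}$ by these rules and checks. With zero costs, give item 1 the demand $(20-P_t)/p^1$, and every other item $i$ the demand $1/p^i$. The correctness argument and the bound on $N$ are unchanged. □

## 7. Conclusion

When demand may respond arbitrarily to the current price and a linear index of past prices, finitely many reference prices suffice for an FPTAS and, under ETH, are necessary. For rational weights and one item, their number determines the best exponent up to an additive one under SETH. This supports the approach of Cohen et al. (2020), who approximate general weights by a reference price model. A modeler who wants fully polynomial guarantees across demand shapes has to use a kernel of finite order.

Three limits of the results should be noted. First, the lower bounds let the ladder and $1/\epsilon$ grow. For fixed $\epsilon$ and $G$, truncating the kernel gives a polynomial algorithm. For a ladder of bounded size, truncation gives an FPTAS whenever the weights decay geometrically, and we do not know whether such decay is necessary. Second, the hard demand functions are monotone but do not belong to a standard parametric family. The classification for log-linear or log-log demand alone remains open. Third, we have not closed the gap between the exponents $\nu$ and $\nu+1$.
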